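\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\df}{\mathit{def}}
\newcommand{\req}{\mathit{req}}
\newcommand{\key}{\mathit{key}}
\newcommand{\pr}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\sloppy

\title{\textbf{Ontological Queries under Constraints: When First-Order Rewritings Collapse to Unions of Conjunctive Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ontological query is first-order rewritable if it can be compiled into relational calculus, yet rewriting algorithms usually look only for a union of conjunctive queries (UCQ). Over unconstrained databases nothing is lost, by Rossman's homomorphism preservation theorem. A rewriting, however, needs to be correct only on \emph{legal} databases, which are consistent with the ontology and satisfy the integrity constraints. Once keys are present, that theorem no longer applies. We study this problem for constant-free queries and constraints, and for first-order logic without built-in order. We prove that first-order and UCQ rewritability over legal databases coincide for every ontology of tuple-generating dependencies, equality-generating dependencies and negative constraints, under any finite set of denial constraints. For ontologies without equality-generating dependencies, they also coincide under primary keys and foreign keys that reference them, and under inclusion dependencies alone. They do not coincide if foreign keys are combined with a second key, or if keys are combined with non-conflicting inclusion dependencies: in both settings, a query under a single guarded rule has a first-order rewriting but no UCQ rewriting.
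\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether unions of conjunctive queries suffice as the target of ontological query rewriting when the data are known to satisfy constraints. We begin with the setting and a small example.

\paragraph{Ontological Queries.} An ontological query is a conjunctive query (CQ) that is answered over a database together with an ontology. In the Datalog$^\pm$ framework the ontology consists of tuple-generating dependencies (TGDs), negative constraints (NCs), and keys or, more generally, equality-generating dependencies (EGDs). Following~\cite{CDLLR07}, Gottlob, Orsi and Pieris~\cite{GOP11} take as their goal the compilation of such a query into a first-order (FO) query, which a relational system can evaluate. Their algorithm, like many others, produces a union of conjunctive queries (UCQ).

\paragraph{Legal Databases.} In~\cite[Section~4.2]{GOP11}, keys and NCs are checked before a query is answered. The rewriting is therefore run only on databases that pass the check, which we call \emph{legal}. In~\cite[Section~5.1]{GOP11} this promise is used to discard CQs from the rewriting. The promise can also decide whether a rewriting exists at all.

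Suppose that $\pr{partner}(a,b)$ records that company $a$ names $b$ as its dual-listing partner, and that an audit covers both members of a dual listing:
\[
\pr{partner}(X,Y),\ \pr{partner}(Y,X),\ \pr{audited}(X)\ \rightarrow\ \pr{audited}(Y).
\]
Over arbitrary databases, $q(A)\leftarrow\pr{audited}(A)$ expresses undirected reachability, so it has no FO rewriting. If the first attribute of $\pr{partner}$ is a key, then the following UCQ is correct on all legal databases:
\[
\begin{array}{rcl}
q(A)&\leftarrow&\pr{audited}(A)\\
q(A)&\leftarrow&\pr{partner}(A,B),\ \pr{partner}(B,A),\ \pr{audited}(B).
\end{array}
\]

\paragraph{Are UCQs Enough?} Could a rewriting with negation and universal quantification exploit the constraints in a way that no UCQ can? Without constraints, the certain answers are preserved under homomorphisms, and Rossman's theorem~\cite{Ros08} turns every FO rewriting into a UCQ. This argument breaks down with a single key. A formula that is correct on legal databases may behave arbitrarily on the others. Making it true on all illegal databases, or false on all of them, does not restore preservation, because a homomorphism can both remove and create a key violation.

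\paragraph{Contributions and Roadmap.} We answer the question for the common kinds of constraints. Throughout, queries and constraints are constant-free, and FO has no built-in order or aggregation.
\begin{enumerate}
\item FO and UCQ rewritability over legal databases coincide for \emph{every} ontology of TGDs, EGDs and NCs, under every finite set of denial constraints (Theorem~\ref{thm:main}). Denial constraints include keys, functional dependencies and upper bounds on cardinalities. We assume neither that the EGDs are separable from the TGDs, nor that legality is FO-definable or even decidable.
\item For ontologies of TGDs and NCs, the two notions also coincide when each relation has one key and the data satisfy inclusion dependencies that reference only key attributes (Theorem~\ref{thm:fk}). This covers primary keys with possibly cyclic foreign keys, as well as arbitrary inclusion dependencies without keys.
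\item Neither restriction on the constraints in the second result can be dropped (Theorem~\ref{thm:neg}). With a second key, or with non-conflicting inclusion dependencies, FO is strictly stronger than UCQs, even for an ontology with one guarded rule.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:padding} develops the main tool, a way of padding a database that eliminates quantifier alternation and respects denial constraints. The first result is proved in Section~\ref{sec:denial} and the other two in Section~\ref{sec:fk}. Section~\ref{sec:future} lists open problems.

\section{Rewritability and Homomorphism Preservation}\label{sec:related}

Ajtai and Gurevich~\cite{AG94} proved that a Datalog query is FO-definable on finite structures only if it is bounded. Rossman~\cite{Ros08} proved that every FO formula preserved under homomorphisms on finite structures is equivalent there to an existential positive formula; see~\cite{Ros17,Ros25} for sharper versions. His theorem is the usual bridge from FO to UCQ rewritings in ontology-based data access~\cite{BCLW14,BBLP18}. The proof in~\cite{Ros08} extends a structure with many redundant copies of small pieces, and we take this idea from it. Such copies respect NCs but in general violate keys. Our proof does not use Rossman's theorem, and yields it for databases as a special case.

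A preservation theorem does not automatically pass to a subclass of structures, since restricting the class weakens the hypothesis. Atserias, Dawar and Kolaitis~\cite{ADK06} began the study of sparse classes. Dawar and Eleftheriadis~\cite{DE24} corrected the conditions needed there, proving the theorem for hereditary quasi-wide classes that are closed under amalgamation over bottlenecks. Our classes need not be sparse or closed under amalgamation. They also showed that the theorem fails on planar graphs, so it fails for some infinite sets of denial constraints.

Ham~\cite{Ham15} showed that the theorem fails on finite lattices, and proved relativized versions for constraint satisfaction problems. Her counterexample is the closest to ours, but lattices need total operations, which keys and inclusion dependencies cannot enforce. Our counterexample uses the idempotent power from the theory of finite semigroups. It also uses the cardinality argument by which keys and inclusion dependencies interact in finite databases~\cite{CFP84,Rosati11}.

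\section{Preliminaries}\label{sec:prelim}

\subsection{Databases and Queries}

A \emph{schema} $\R$ is a finite set of predicates of positive arity. A \emph{structure} $A$ has a nonempty, possibly infinite, domain $\dom(A)$ and a set of facts over it. A \emph{database} is a finite nonempty set of facts. We view it as a structure whose domain is its \emph{active domain}, the set of values that occur in it. A \emph{homomorphism} is a map between domains that sends facts to facts. Tuples are written in boldface. The \emph{product} of structures has the product domain, and a fact holds in it iff it holds in every coordinate.

Formulas may use equality and contain no constants. A \emph{UCQ} is a finite, possibly empty, union of CQs, whose heads may repeat variables. The \emph{canonical CQ} of a database $D$ and a tuple $\tp a$ over $\dom(D)$ returns $\tp b$ on $D'$ iff some homomorphism $D\to D'$ sends $\tp a$ to $\tp b$.

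A \emph{pattern} is an existentially quantified conjunction of atoms, equalities and inequalities. A satisfying assignment of a pattern is preserved by every homomorphism that is injective on its values. A \emph{basic} formula is a Boolean combination of patterns.

\subsection{Dependencies and Constraints}

Let $\phi$ and $\psi$ be conjunctions of atoms. We omit universal quantifiers. A \emph{TGD} has the form $\phi(\tp X,\tp Y)\to\exists\tp Z\,\psi(\tp X,\tp Z)$, an \emph{EGD} has the form $\phi(\tp X)\to X_i=X_j$, and an \emph{NC} has the form $\phi(\tp X)\to\bot$. All three are preserved under products.

A \emph{denial constraint} is an NC whose body may also contain inequalities between its variables. Its \emph{width} is the number of variables that occur in inequalities. A set of denial constraints, possibly infinite, is \emph{bounded} if the widths have a common bound. Every finite set is bounded. EGDs, and hence keys and functional dependencies, are denial constraints of width at most two.

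An \emph{inclusion dependency} (ID) $r[\tp i]\subseteq s[\tp j]$, where $\tp i$ and $\tp j$ are equally long lists of distinct positions, says that the projection of $r$ on $\tp i$ is contained in the projection of $s$ on $\tp j$.

\subsection{Query Answering and Rewriting}

An \emph{ontology} $\Sigma$ is a set of TGDs, EGDs and NCs over a schema that includes the database schema $\R$. A \emph{model} of $D$ and $\Sigma$ is a structure that contains $D$ and satisfies $\Sigma$; thus distinct values remain distinct. If a model exists, $D$ is \emph{consistent} with $\Sigma$. For a CQ $q$, the set $\ans(q,D,\Sigma)$ consists of the tuples over $\dom(D)$ that $q$ returns in every model.

Let $\Delta$ be a set of integrity constraints over $\R$. A database is \emph{legal} if it satisfies $\Delta$ and is consistent with $\Sigma$. A \emph{rewriting} of $q$ \emph{over the legal databases} is a query over $\R$ that returns $\ans(q,D,\Sigma)$ on every legal $D$.

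\begin{lemma}\label{lem:hom}
Let $D$ and $D'$ be consistent with $\Sigma$, and let $h:D\to D'$ be a homomorphism. If $\tp a\in\ans(q,D,\Sigma)$, then $h(\tp a)\in\ans(q,D',\Sigma)$.
\end{lemma}

\begin{proof}
Let $J$ be a model of $D$ and $\Sigma$, and let $I$ be any model of $D'$ and $\Sigma$. If we identify $a$ with $(a,h(a))$, then $J\times I$ is a model of $D$ and $\Sigma$. So $q$ returns $\tp a$ there, and by projection it returns $h(\tp a)$ in $I$.
\end{proof}

\section{Padding a Database}\label{sec:padding}

Fix $d\geq0$ throughout this section. We show that redundant facts can be added to a finite structure so that a given FO formula behaves like a basic one, without violating any denial constraint of width at most $d$.

\subsection{Faithful Extensions}

Let $B$ be a structure that includes the domain and the facts of $A$. A \emph{retraction} is a homomorphism $B\to A$ that is the identity on $\dom(A)$.

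\begin{definition}[Faithful Extension]
$B$ is a \emph{$d$-faithful extension} of $A$ if, for every set of at most $d$ elements of $B$, some retraction $B\to A$ is injective on that set.
\end{definition}

This relation is transitive, since retractions can be composed.

\begin{lemma}\label{lem:legal}
Let the database $D^+$ be a $d$-faithful extension of the database $D$. Then $D^+$ satisfies every denial constraint of width at most $d$ that $D$ satisfies. If $d\geq2$ and $D$ is consistent with an ontology $\Sigma$, then so is $D^+$.
\end{lemma}

\begin{proof}
Given a violation in $D^+$, take a retraction that is injective on the values involved in its inequalities. It maps the violation to a violation in $D$.

If $d\geq2$, choose retractions $r_1,\ldots,r_m$, with $m\geq1$, such that any two elements of $D^+$ are separated by one of them. Let $J$ be a model of $D$ and $\Sigma$. The map $b\mapsto(r_1(b),\ldots,r_m(b))$ is an injective homomorphism from $D^+$ to $J^m$, and $J^m$ satisfies $\Sigma$.
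\end{proof}

We now say which parts of a structure may be duplicated. For $k\geq1$, a \emph{$k$-piece} $\gamma(\tp U;\tp V)$ consists of two disjoint tuples of distinct variables from $X_1,\ldots,X_k$, with $\tp V$ nonempty, and a set of atoms over these variables, each containing a variable of $\tp V$. There are finitely many $k$-pieces. A \emph{match} of $\gamma$ at a tuple $\tp a$ of $A$ is an assignment that sends $\tp U$ to $\tp a$ and the atoms of $\gamma$ to facts of $A$.

\begin{definition}[Movability]
A piece $\gamma(\tp U;\tp V)$ is \emph{movable} at $\tp a$ in $A$ if, for all $V_0\subseteq\tp V$ and $F\subseteq\dom(A)$ with $|V_0|+|F|\leq d$, there is a match $h$ at $\tp a$ that is injective on $V_0$ and satisfies $h(V_0)\cap F=\varnothing$.
\end{definition}

\begin{example}[Movability]
Let $d=2$, and let the first attribute of the binary relation $r$ be a key. The piece $r(U,V)$ is never movable, since $F$ may contain the only possible value of $V$. The piece $r(V,U)$ is movable at $a$ iff $a$ has at least two $r$-predecessors. So if both attributes are keys, neither piece is movable.
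\end{example}

\begin{definition}[Padding]
The structure $\pad_k(A)$ extends $A$ as follows. For every $k$-piece $\gamma(\tp U;\tp V)$, every $\tp a$ at which $\gamma$ is movable in $A$, and every $j\in\{1,\ldots,k\}$, add a \emph{copy} of $\gamma$ at $\tp a$. The copy has a new element $f_{\gamma,j,V}(\tp a)$ for each $V\in\tp V$. Its facts are the atoms of $\gamma$, with $\tp a$ in place of $\tp U$ and the new elements in place of $\tp V$.
\end{definition}

\begin{lemma}\label{lem:pad}
Let $A$ and $B$ be structures.
\begin{enumerate}
\item[(i)] $\pad_k(A)$ is a $d$-faithful extension of $A$, and it is finite if $A$ is.
\item[(ii)] An injective homomorphism $e:A\to B$ preserves movability. It extends to an injective homomorphism $\pad_k(A)\to\pad_k(B)$ by $f_{\gamma,j,V}(\tp a)\mapsto f_{\gamma,j,V}(e(\tp a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Finiteness is clear. Choosing a match for each copy defines a retraction. Given a set $S$ of at most $d$ elements, choose arbitrary matches for the copies with no new element in $S$, and treat the other copies one at a time. For the current copy, let $V_0$ correspond to its new elements in $S$. Let $F$ consist of $S\cap\dom(A)$ and the images already chosen for other elements of $S$. Then $|V_0|+|F|\leq d$, and movability gives a match that keeps the map injective on $S$.

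(ii) Given $V_0$ and $F\subseteq\dom(B)$, take a match $h$ in $A$ for $V_0$ and $e^{-1}(F)$. Then $e\circ h$ is a suitable match in $B$. The second statement follows from the definition of padding.
\end{proof}

Statements about $\pad_k(A)$ can be translated into statements about $A$. We call the symbols $f_{\gamma,j,V}$ \emph{sorts}, and add a unary sort $\mathit{id}$ with $\mathit{id}(a)=a$. For $f=f_{\gamma,j,V}$, let $\df_f$ be an FO formula expressing that $\gamma$ is movable, and let $\df_{\mathit{id}}$ be true. Every element of $\pad_k(A)$ equals $f(\tp a)$ for a unique sort $f$ and a unique $\tp a$ satisfying $\df_f$. We use the same notation $\tp f(\tp a)$ and $\df_{\tp f}$ for tuples of sorts, concatenating their arguments.

Atoms and equalities between such elements amount to quantifier-free conditions on the arguments. Hence every formula $\varphi$ has translations $\varphi^{\tp f}$ such that, whenever $A\models\df_{\tp f}(\tp a)$,
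\[
\pad_k(A)\models\varphi(\tp f(\tp a))\quad\text{iff}\quad A\models\varphi^{\tp f}(\tp a).
\]
The translation commutes with the connectives, and on quantifier blocks it is given by
\begin{equation}\label{eq:trans}
\begin{aligned}
(\exists\tp Y\,\psi)^{\tp f}&=\textstyle\bigvee_{\tp g}\exists\tp Z\,(\df_{\tp g}(\tp Z)\wedge\psi^{\tp f\tp g}),\\
(\forall\tp Y\,\psi)^{\tp f}&=\textstyle\bigwedge_{\tp g}\forall\tp Z\,(\neg\df_{\tp g}(\tp Z)\vee\psi^{\tp f\tp g}).
\end{aligned}
\end{equation}

\subsection{Eliminating Quantifiers}

We need two auxiliary lemmas. The first is a test for being basic, proved by a standard argument. Call $(A,\tp a)$ and $(B,\tp b)$ \emph{twins} if there are injective homomorphisms $A\to B$ and $B\to A$ that send $\tp a$ to $\tp b$ and $\tp b$ to $\tp a$, respectively. Twins may be infinite.

\begin{lemma}\label{lem:twins}
If an FO formula $\chi$ has the same truth value on any two twins, then it is equivalent on all structures to a basic formula.
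\end{lemma}

\begin{proof}
Otherwise, by compactness, there are $(A,\tp a)\models\chi$ and $(B,\tp b)\models\neg\chi$ that satisfy the same patterns. View the pair as a single structure. Every structure over a finite signature is elementarily equivalent to one that is at most countable and \emph{recursively saturated}: every finitely satisfiable recursive set of formulas in one variable, with finitely many parameters, is realized~\cite{BS76}. So assume that the pair has these properties.

Enumerate $\dom(A)$ as $c_1,c_2,\ldots$. We choose $c'_1,c'_2,\ldots$ in $B$ so that every pattern true of $\tp a,c_1,\ldots,c_n$ in $A$ is true of $\tp b,c'_1,\ldots,c'_n$ in $B$. The requirements on $c'_{n+1}$ are that it lies in $B$ and satisfies
\[
\pi^A(\tp a,c_1,\ldots,c_{n+1})\ \rightarrow\ \pi^B(\tp b,c'_1,\ldots,c'_n,Y)
\]
for all patterns $\pi$, where the superscript says in which structure $\pi$ is evaluated. This set of formulas is recursive. It is finitely satisfiable because patterns are closed under conjunction and existential quantification. So $c'_{n+1}$ exists.

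Atoms, equalities and inequalities are patterns, so $c_i\mapsto c'_i$ is an injective homomorphism that sends $\tp a$ to $\tp b$. By symmetry the two structures are twins, a contradiction.
\end{proof}

The second lemma is the central step. It says that padding absorbs one block of quantifiers.

\begin{lemma}\label{lem:elim}
For every basic formula $\beta(\tp X,\tp Y)$ there is $k\geq1$ such that, for every tuple $\tp f$ of sorts of $\pad_k$, the formula $\df_{\tp f}\wedge(\exists\tp Y\beta)^{\tp f}$ is equivalent to a basic formula.
\end{lemma}

\begin{proof}
Put $\beta$ in disjunctive normal form. In each disjunct, move the quantified variables of the unnegated patterns into $\tp Y$. It then suffices to prove the statement, for every $k\geq\max(1,|\tp X|+|\tp Y|)$, for a formula
\[
\theta(\tp X,\tp Y)=\pi\wedge\neg\nu_1\wedge\cdots\wedge\neg\nu_m,
\]
where $\pi$ is a quantifier-free pattern and the $\nu_i$ are patterns.

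We apply Lemma~\ref{lem:twins}. Let $(A,\tp a)$ and $(B,\tp b)$ be twins via $e:A\to B$ and $e':B\to A$, and extend both maps to the paddings by Lemma~\ref{lem:pad}(ii). Put $P=\pad_k(A)$. Suppose that $\tp x=\tp f(\tp a)$ is defined and that $P\models\theta(\tp x,\tp c)$. Then $\tp f(\tp b)=e(\tp x)$ is defined. By symmetry, it is enough to find a witness for $\exists\tp Y\theta(e(\tp x),\tp Y)$ in $\pad_k(B)$.

The map $s=e'\circ e$ is an injective endomorphism of $P$ that fixes $\tp x$. Call an element $v$ \emph{periodic} if $s^n(v)=v$ for some $n\geq1$. We use the following observation twice.
\begin{quote}
$(*)$ If $v$ is not periodic and $w$ is any element, then each of the equations $s^n(v)=w$ and $s^n(w)=v$ has at most one solution $n$.
\end{quote}
Indeed, two solutions $n<n'$ give $s^{n'-n}(v)=v$, using injectivity in the first case.

\begin{claim}\label{cl:periodic}
There is a tuple $\tp c^*$ of periodic elements such that $P\models\theta(\tp x,\tp c^*)$.
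\end{claim}

\begin{proof}
Let $W$ be the set of elements of $\tp x$ and $\tp c$, so that $|W|\leq k$. Let $V$ be the set of non-periodic elements of $W$. We may assume that $V\neq\varnothing$. Let $\tp u$ list the periodic elements of $W\cap\dom(A)$, and choose $p\geq1$ such that $s^p$ fixes $W\setminus V$ pointwise.

A new element $f(\tp w)$ is periodic iff all entries of $\tp w$ are. A fact containing $f(\tp w)$ contains only entries of $\tp w$ and new elements of the same copy. So a fact that contains a periodic new element contains only periodic elements. It follows that the facts over $W$ that contain an element of $V$ use only $V$ and $\tp u$. Renaming $\tp u$ and $V$ to variables turns these facts into a $k$-piece $\gamma$.

\emph{The piece $\gamma$ is movable at $\tp u$ in $A$.} Let $V_0\subseteq V$ and $F\subseteq\dom(A)$ satisfy $|V_0|+|F|\leq d$. By $(*)$ there is a multiple $n$ of $p$ with $s^n(V)\cap F=\varnothing$. By Lemma~\ref{lem:pad}(i) there is a retraction $r:P\to A$ that is injective on $s^n(V_0)\cup F$. Then $r\circ s^n$ fixes $\tp u$ and gives a match of $\gamma$. It is injective on $V_0$, and it maps $V_0$ outside $F$ because $r$ fixes $F$.

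Hence $P$ contains $k$ copies of $\gamma$ at $\tp u$. Their new elements are fixed by $s^p$. Since $W$ has fewer than $k$ periodic elements, one of the copies has no new element in $W$. For $v\in V$, let $v^*$ be the corresponding element of this copy. Obtain $\tp c^*$ from $\tp c$ by replacing each $v\in V$ with $v^*$. All elements of $\tp c^*$ are periodic. The replacement is injective on $W$, fixes $\tp x$ and preserves the facts over $W$. Therefore $P\models\pi(\tp x,\tp c^*)$.

Suppose that $P\models\nu_i(\tp x,\tp c^*)$ for some $i$, and let $N$ be the finite set of values of a satisfying assignment. By $(*)$ there is a multiple $n$ of $p$ with $s^n(N)\cap V=\varnothing$. Let $\mu$ send each $v^*$ to $v$ and fix all other elements. The elements $v^*$ occur only in the facts of their copy, so $\mu$ is an endomorphism of $P$. It is injective on $\dom(P)\setminus V$. Thus $\mu\circ s^n$ is injective on $N$ and sends $(\tp x,\tp c^*)$ to $(\tp x,\tp c)$. This gives $P\models\nu_i(\tp x,\tp c)$, a contradiction.
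\end{proof}

The tuple $e(\tp c^*)$ is the required witness. It satisfies $\pi$ because $e$ is an injective homomorphism. If $\nu_i(e(\tp x),e(\tp c^*))$ held in $\pad_k(B)$, then applying $e'$ would give $\nu_i(\tp x,s(\tp c^*))$ in $P$. As $\tp c^*$ is periodic, further applications of $s$ would give $\nu_i(\tp x,\tp c^*)$, contradicting Claim~\ref{cl:periodic}.
\end{proof}

We can now remove the quantifier blocks of a formula from the inside out.

\begin{theorem}\label{thm:qe}
From $d$ and an FO formula $\varphi(\tp X)$ one can compute a basic formula $\beta(\tp X)$ with the following property. Every finite structure $A$ has a finite $d$-faithful extension $A^+$ such that, for all $\tp a$ over $\dom(A)$,
\[
A^+\models\varphi(\tp a)\quad\text{iff}\quad A\models\beta(\tp a).
\]
\end{theorem}

\begin{proof}
Write $\varphi$ as $Q_1\tp Y_1\cdots Q_m\tp Y_m\,\beta_0$, where each $Q_i$ is $\exists$ or $\forall$ and $\beta_0$ is basic. A prenex normal form has this shape. We use induction on $m$. If $m=0$, take $A^+=A$ and $\beta=\beta_0$.

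If $m>0$, apply Lemma~\ref{lem:elim} to the block $\tp Y_m$ and to $\beta_0$, or to $\neg\beta_0$ if $Q_m=\forall$. This gives a number $k$. Let $\varphi'$ be the translation of $\varphi$ for $\pad_k$, with all free variables of sort $\mathit{id}$. In $\varphi'$, each translation of $Q_m\tp Y_m\beta_0$ occurs under the guards $\df$ for its arguments, so it can be replaced by a basic formula. The guards are themselves equivalent to basic formulas, by Lemmas~\ref{lem:pad}(ii) and~\ref{lem:twins}.

Up to equivalence, the formulas with a given sequence of quantifier blocks and a basic matrix include the basic formulas and are closed under $\wedge$ and $\vee$. By~\eqref{eq:trans}, $\varphi'$ is therefore equivalent to a formula with blocks $Q_1,\ldots,Q_{m-1}$ and a basic matrix. The induction hypothesis gives a basic formula $\beta$ for $\varphi'$, and an extension $A'$ of each finite $A$. Put $A^+=\pad_k(A')$. This is a finite $d$-faithful extension of $A$, and $A^+\models\varphi(\tp a)$ iff $A'\models\varphi'(\tp a)$ iff $A\models\beta(\tp a)$.

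The equivalences with basic formulas used above hold on all structures, so these formulas can be found by enumerating proofs.
\end{proof}

\section{Rewriting under EGDs and Denial Constraints}\label{sec:denial}

We first derive a preservation theorem. A formula $\varphi$ is \emph{preserved under homomorphisms on} a class $\C$ of databases if $D\models\varphi(\tp a)$ implies $D'\models\varphi(h(\tp a))$ for all $D,D'\in\C$ and all homomorphisms $h:D\to D'$.

\begin{theorem}\label{thm:pres}
Let $\C$ be a class of databases that is closed under isomorphism, nonempty subsets and, for some $d$, $d$-faithful extensions. Every FO formula $\varphi$ that is preserved under homomorphisms on $\C$ is equivalent on $\C$ to a UCQ, whose disjuncts are canonical CQs of members of $\C$. Their size has a bound computable from $\varphi$ and $d$.
\end{theorem}

\begin{proof}
Relativize the quantifiers of $\varphi$ to the active domain, and let $\beta$ be given by Theorem~\ref{thm:qe}. For $D\in\C$, let $D^+$ be the set of facts of the extension provided by that theorem. It is a $d$-faithful extension of $D$, so it belongs to $\C$. There are homomorphisms $D\to D^+\to D$ that fix $\dom(D)$. Hence
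\[
D\models\varphi(\tp a)\quad\text{iff}\quad D^+\models\varphi(\tp a)\quad\text{iff}\quad D\models\beta(\tp a).
\]
So $\varphi$ and $\beta$ agree on $\C$.

Suppose that $D\in\C$ and $D\models\varphi(\tp a)$. Fix a satisfying assignment for each pattern of $\beta$ that holds at $\tp a$. Choose a nonempty $D_0\subseteq D$ that contains the facts used by these assignments and, for each of their values and each entry of $\tp a$, a fact in which it occurs. This takes at most $N$ facts, where $N$ is computable from $\beta$. The true patterns remain true in $D_0$ and the false ones remain false. Thus $D_0\models\beta(\tp a)$, and since $D_0\in\C$, also $D_0\models\varphi(\tp a)$.

Take the canonical CQs of all pairs $(D_0,\tp a)$, up to isomorphism, with $D_0\in\C$, $|D_0|\leq N$ and $D_0\models\varphi(\tp a)$. We have just shown that $\varphi$ implies their union on $\C$. The converse holds by preservation.
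\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Consider an ontology $\Sigma$ of arbitrary TGDs, EGDs and NCs, a bounded set $\Delta$ of denial constraints, and a CQ $q$. Then $q$ has an FO rewriting over the legal databases iff it has a UCQ rewriting over the legal databases. If legality is decidable, the UCQ can be computed from the FO rewriting and the bound on the widths.
\end{theorem}

\begin{proof}
Let $d\geq2$ bound the widths in $\Delta$. The legal databases are closed under isomorphism and nonempty subsets. By Lemma~\ref{lem:legal} they are closed under $d$-faithful extensions. By Lemma~\ref{lem:hom}, an FO rewriting is preserved under homomorphisms on them. Now apply Theorem~\ref{thm:pres}. To compute the UCQ, evaluate the FO rewriting on all legal databases within the size bound.
\end{proof}

This has a consequence for backward chaining. Under arbitrary TGDs, such algorithms enumerate a possibly infinite set of CQs whose union gives the certain answers~\cite[Theorem~6]{GOP11}; see also~\cite{KLMT15}. This set remains correct on legal databases when NCs or separable keys are added to the ontology. No other CQs are ever needed.

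\begin{corollary}\label{cor:chain}
In the setting of Theorem~\ref{thm:main}, let $\mathcal Q$ be a set of CQs whose union returns $\ans(q,D,\Sigma)$ on every legal $D$. Then $q$ has an FO rewriting over the legal databases iff some finite subset of $\mathcal Q$ is a rewriting over them.
\end{corollary}

\begin{proof}
Each disjunct obtained from Theorem~\ref{thm:pres} is the canonical CQ of a pair $(D_0,\tp a)$ with $D_0$ legal and $\tp a\in\ans(q,D_0,\Sigma)$. Some member of $\mathcal Q$ returns $\tp a$ on $D_0$, and so contains that disjunct. Choose one such member for each disjunct. The other direction is immediate.
\end{proof}

In particular, on the databases satisfying a bounded set of denial constraints, a Datalog query is FO-definable iff a fixed number of iterations computes it there.

\section{Rewriting under Foreign Keys}\label{sec:fk}

We now let the integrity constraints contain IDs. These must hold in the finite database itself, unlike the TGDs of the ontology. The legal databases are then closed neither under subsets nor under padding.

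\subsection{Primary Keys}

Assume that each predicate $s$ has exactly one key $\key(s)$, a nonempty set of positions. For a predicate with no declared key we take all its positions. An ID $r[\tp i]\subseteq s[\tp j]$ is \emph{key-directed} if all positions of $\tp j$ belong to $\key(s)$. A foreign key that references a primary key is key-directed, and so is every ID if no keys are declared.

In this subsection $\Delta$ consists of these keys, key-directed IDs and NCs, and $\Sigma$ consists of TGDs and NCs. We use the following fact.
\begin{quote}
$(**)$ A database $D$ that satisfies the keys and IDs, and has a homomorphism to a legal database $D'$, is legal.
\end{quote}
The NCs of $\Delta$ clearly hold in $D$. To obtain a model of $D$ and $\Sigma$, multiply a model of $D'$ and $\Sigma$ by the structure on $\dom(D)$ in which all facts hold.

Let $\C$ be the class of databases that satisfy the keys and have a homomorphism to a legal database. We shall complete each member of $\C$ to a legal database in a way that FO can describe, and then apply Theorem~\ref{thm:pres} to $\C$.

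A \emph{request} is an atom over values and a blank symbol $\star$, with a blank at every non-key position. It is \emph{full} if no key position is blank. A fact \emph{meets} a request if it has the same predicate and agrees with it on the non-blank positions. Applying $r[\tp i]\subseteq s[\tp j]$ to an $r$-fact or $r$-request gives the $s$-request that has the entries from $\tp i$ at the positions $\tp j$, and blanks elsewhere.

Let $\req(D)$ be the finite set of requests obtained from facts of $D$ by one or more applications of the IDs. A database satisfies the IDs iff it meets all these requests. Let $\mathit{cl}(\rho)$ be the set of requests obtained from a request $\rho$ by zero or more applications.

\begin{definition}[Gadget]
A \emph{host} for a request $\rho$ is a legal database $H$ with a map $h$ from the values of $\rho$ to $\dom(H)$ such that some fact of $H$ meets $h(\rho)$. The host determines a \emph{gadget} for $\rho$. Its domain consists of the values of $\rho$, which are distinguished elements, and a new element $\hat b$ for each $b\in\dom(H)$. It has a fact $\rho'[y]$ for every $\rho'\in\mathit{cl}(\rho)$ that equals $\rho$ or is not full, and every fact $y$ of $H$ that meets $h(\rho')$. This fact is obtained from $\rho'$ by filling each blank position $i$ with $\hat y_i$.
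\end{definition}

The map that extends $h$ by $\hat b\mapsto b$ is a homomorphism from the gadget to $H$. If $D\in\C$, then every request in $\req(D)$ has a host. A \emph{completion} of $D$ adds to $D$ one gadget for each request in $\req(D)$ that $D$ does not meet. Different gadgets have disjoint sets of new elements and may come from different hosts.

\begin{lemma}\label{lem:completion}
Every completion of a database $D\in\C$ satisfies the keys and the IDs.
\end{lemma}

\begin{proof}
Consider two facts with the same predicate and the same key values. Suppose first that these values include a new element. Then the facts lie in one gadget, say $\rho'[y]$ and $\rho''[y']$. The key values determine the request, so $\rho'=\rho''$. The facts $y$ and $y'$ of the host then agree on the key, and so $y=y'$.

Suppose next that all key values lie in $\dom(D)$. They determine a full request $\rho$. If $D$ meets $\rho$, both facts belong to $D$, which satisfies the keys. Otherwise both have the form $\rho[y]$ in the gadget for $\rho$, and $y$ is unique because the host satisfies the keys.

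We turn to the IDs. Every request in $\req(D)$ is met, by $D$ or by its own gadget. This takes care of the facts of $D$. Consider a gadget fact $\rho'[y]$ and an ID $r[\tp i]\subseteq s[\tp j]$ that applies to it. Let $\rho''$ result from applying the ID to $\rho'$. Let $y'$ be an $s$-fact of the host whose entries at $\tp j$ are those of $y$ at $\tp i$. Then $y'$ meets $h(\rho'')$. If $\rho''$ is not full, then $\rho''[y']$ is the required fact. If $\rho''$ is full, it has no blank in $\tp j$, since the ID is key-directed. It is then the request generated by $\rho'[y]$ itself. It belongs to $\req(D)$ and is therefore met.
\end{proof}

The gadgets depend on their hosts and can be arbitrarily large. The next lemma shows that, as far as FO can tell, one gadget serves all hosts. The \emph{$n$-type} of a gadget is the set of formulas of quantifier rank at most $n$ true of its distinguished elements. For each $n$ and $\rho$ there are finitely many $n$-types.

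\begin{lemma}\label{lem:type}
Let $n\geq0$ and let $\rho$ be a request that has a host. There is an $n$-type $\tau$ such that, for every host $(H,h)$ for $\rho$, some gadget for $\rho$ of type $\tau$ has a homomorphism to $H$ that extends $h$.
\end{lemma}

\begin{proof}
Suppose that every $n$-type $\tau$ fails for some host $(H_\tau,h_\tau)$. Let $H$ be the set of facts of the product of these finitely many databases, and let $h$ have the coordinates $h_\tau$. Then $H$ meets $h(\rho)$. It is legal by $(**)$, since keys and IDs are preserved under products. The gadget determined by $(H,h)$ maps to $H$, and hence to every $H_\tau$ by a homomorphism that extends $h_\tau$. Taking for $\tau$ the type of this gadget gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:fk}
Let $\Delta$ consist of one key per predicate, key-directed IDs and NCs. Consider an ontology $\Sigma$ of arbitrary TGDs and NCs, and a CQ $q$. Then $q$ has an FO rewriting over the legal databases iff it has a UCQ rewriting over the legal databases.
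\end{theorem}

\begin{proof}
Let $\varphi$ be an FO rewriting, with quantifiers relativized to the active domain, and let $n$ be its quantifier rank. Up to renaming of values there are finitely many requests; we call these classes \emph{shapes}. For each shape that has a host, fix a type as in Lemma~\ref{lem:type} and one gadget of that type. Call a completion \emph{good} if all its gadgets have the chosen types. Let $D^\dagger$ be the good completion of $D\in\C$ that uses copies of the fixed gadgets.

All good completions of $D$ agree on $\varphi(\tp a)$ for $\tp a$ over $\dom(D)$. To see this, replace one gadget at a time. In the $n$-round Ehrenfeucht--Fra\"iss\'e game, Duplicator uses her winning strategy inside the gadget and the identity outside. This wins because every fact containing a new element of the gadget lies inside it.

There is an FO formula $\psi$ such that $D\models\psi(\tp a)$ iff $D^\dagger\models\varphi(\tp a)$, for all $D\in\C$. Indeed, a sequence of IDs acts on a fact by one of finitely many partial maps on positions. So FO can say that the request of shape $\sigma$ with values $\tp u$ belongs to $\req(D)$ and is not met. Name the new elements of its gadget by terms $f_{\sigma,c}(\tp u)$, where $c$ ranges over the new elements of the fixed gadget. There are finitely many such sorts, and the facts among terms are FO-definable in $D$. Hence $\varphi$ can be translated as in~\eqref{eq:trans}.

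We show that $\psi$ is preserved under homomorphisms on $\C$. Let $g:D_1\to D_2$ with $D_1,D_2\in\C$, and let $h:D_2\to H$ with $H$ legal. Then $H$ and $h$ give a host for each request in $\req(D_2)$. By Lemma~\ref{lem:type}, $D_2$ has a good completion that maps to $H$. Its set of facts $E_2$ is legal, by Lemma~\ref{lem:completion} and $(**)$. The same argument, applied to $g:D_1\to E_2$, gives a good completion of $D_1$ whose set of facts $E_1$ is legal and maps to $E_2$ by an extension of $g$. Using Lemma~\ref{lem:hom} for the middle step,
\[
D_1\models\psi(\tp a)\ \Rightarrow\ E_1\models\varphi(\tp a)\ \Rightarrow\ E_2\models\varphi(g(\tp a))\ \Rightarrow\ D_2\models\psi(g(\tp a)).
\]

The class $\C$ is closed under isomorphism, nonempty subsets and, by Lemma~\ref{lem:legal}, $2$-faithful extensions. By Theorem~\ref{thm:pres}, $\psi$ is equivalent on $\C$ to a UCQ. A legal database $D$ belongs to $\C$ and satisfies $D^\dagger=D$. So this UCQ is a rewriting.
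\end{proof}

\subsection{Beyond Primary Keys}

An ID is \emph{non-conflicting} if the positions it references are not a proper superset of the key~\cite{CLR03}. In an ontology this condition separates keys from TGDs~\cite[Section~4.2]{GOP11}. We show that it is not enough for integrity constraints, and that a second key is just as harmful. We start from a counterexample with unrestricted IDs.

The schema has predicates $\pr{next}$ and $\pr{link}$ of arity two, $\pr{sum}$ of arity five, and $\pr{mark}$ of arity one. The ontology and the query are
\[
\begin{array}{rcl}
\Sigma_0&:&\pr{next}(X,Y),\ \pr{mark}(Y)\ \rightarrow\ \pr{mark}(X)\\
q_0(Z)&\leftarrow&\pr{sum}(Z,Z,Z,V,W),\ \pr{mark}(Z).
\end{array}
\]
The set $\Delta_0$ has the keys $\key(\pr{next})=\key(\pr{link})=\{1\}$ and $\key(\pr{sum})=\{1,2\}$, and the IDs
\[
\begin{array}{ll}
\pr{sum}[1,4]\subseteq\pr{next}[1,2] & \pr{mark}[1]\subseteq\pr{link}[1]\\
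\pr{sum}[3,5]\subseteq\pr{next}[1,2] & \pr{link}[1,2]\subseteq\pr{next}[1,2]\\
\pr{sum}[4,2,5]\subseteq\pr{sum}[1,2,3]\qquad & \pr{link}[2]\subseteq\pr{mark}[1]\\
\pr{sum}[2,1,3]\subseteq\pr{sum}[1,2,3].
\end{array}
\]
In a legal database, write $x'=y$ for $\pr{next}(x,y)$, and $x+y=u$ if some $\pr{sum}$-fact begins with $x,y,u$. Both operations are partial functions. The IDs give two laws.
\begin{enumerate}
\item[(a)] If $x+y=u$, then $y+x=u$, both $x'$ and $u'$ are defined, and $x'+y=u'$.
\item[(b)] If $x$ is marked, then $x'$ is defined and marked.
\end{enumerate}
Write $x^{(i)}$ for the $i$-th successor of $x$. A value $z$ is a certain answer iff $z+z=z$ and $z^{(i)}$ is marked in the database for some $i\geq0$.

\begin{lemma}\label{lem:fo}
For $\Sigma_0$ and $\Delta_0$, the query $q_0$ has an FO rewriting over the legal databases.
\end{lemma}

\begin{proof}
Put $E(w)=\{y\mid w+y=y\}$, and fix $z$ with $z+z=z$. If $y\in E(z)$, then (a) gives $y+z=y$, then $y'+z=y'$, and then $z+y'=y'$. So $E(z)$ contains $z$ and is closed under successor. By induction on $i$, law (a) also gives
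\[
z^{(i)}+y=y^{(i)}\qquad\text{for all }y\in E(z).
\]
Let $C$ be the set of elements of $E(z)$ that lie on a successor cycle, and let $m=|E(z)|!$. For $y\in E(z)$ we have $y^{(m)}\in C$, and $y^{(m)}=y$ iff $y\in C$. Hence $e=z^{(m)}$ belongs to $C$, and $E(z)\cap E(e)=C$.

The set $C$ is FO-definable from $z$. Call $w$ \emph{stable} if every element of $E(z)\cap E(w)$ is the successor of an element of this set. The set is finite, so successor then permutes it, and it is contained in $C$. Since $e$ is stable, $C$ is the union of the sets $E(z)\cap E(w)$ over all stable $w$.

The element $e$ is FO-definable from $z$ as the only element of $C$ with $C\subseteq E(e)$. Indeed, if $e_1$ is another such element, then $e_1=e+e_1=e_1+e=e$.

Finally, $z^{(jm)}=e$ for all $j\geq1$. By (b), some $z^{(i)}$ is marked iff $e$ is marked. The rewriting says that $z+z=z$ and that $e$ is marked.
\end{proof}

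\begin{lemma}\label{lem:noucq}
For $\Sigma_0$ and $\Delta_0$, the query $q_0$ has no UCQ rewriting over the legal databases.
\end{lemma}

\begin{proof}
Let $D_n$ have the domain $\{0,\ldots,n\}$, with successor and addition truncated at $n$. It contains all facts $\pr{next}(x,x')$ and $\pr{sum}(x,y,x+y,x',(x+y)')$, together with $\pr{mark}(n)$ and $\pr{link}(n,n)$. Define $D_n^\infty$ in the same way on $\{0,\ldots,n,\infty\}$, where $\infty'=x+\infty=\infty+x=\infty$, but with $\pr{mark}(\infty)$ and $\pr{link}(\infty,\infty)$ in place of the last two facts. All these databases are legal. The value $0$ is a certain answer on $D_n$ and not on $D_n^\infty$.

Suppose that there is a UCQ rewriting with at most $t$ variables in each disjunct, and let $n=2^{t+1}$. Some disjunct returns $0$ on $D_n$ by an assignment with a set $N$ of at most $t$ values. The $t+1$ intervals $\{b+1,\ldots,2b+1\}$ with $b=2^i-1$ and $0\leq i\leq t$ are disjoint and lie below $n$. Choose $b$ so that its interval avoids $N$.

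Map $x\in N$ to itself if $x\leq b$, and to $\infty$ otherwise. If all arguments of a successor or a sum are at most $b$, then its value is at most $2b+1$. If that value lies in $N$, it is therefore at most $b$. If an argument exceeds $b$, then so does the value. Also $n>b$. Hence the map sends every fact of $D_n$ over $N$ to a fact of $D_b^\infty$. The same disjunct thus returns $0$ on $D_b^\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:neg}
There are finite sets $\Delta_1$ and $\Delta_2$ of keys and IDs under each of which $q_0$, with the one-rule ontology $\Sigma_0$, has an FO rewriting but no UCQ rewriting over the legal databases. They can be chosen so that:
\begin{enumerate}
\item[(i)] $\Delta_1$ has one key per predicate and only non-conflicting IDs;
\item[(ii)] in $\Delta_2$ every predicate has a primary key, two predicates have one further key, and every ID references exactly a primary key.
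\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be $\pr{next}$ or $\pr{sum}$, let $\ell$ be the size of its key, and let $s^\circ$ be its projection on the first $\ell+1$ positions. Add a predicate $t_s$ of arity $\ell+1$, whose key is all its positions. Add a predicate $u_s$ of arity $2\ell+1$, whose key is its first $\ell$ positions. Redirect to $t_s$ every ID of $\Delta_0$ that references $s$, and add
\[
\begin{array}{rcl}
s[1,\ldots,\ell+1]&\subseteq&t_s[1,\ldots,\ell+1]\\
t_s[1,\ldots,\ell+1]&\subseteq&u_s[\ell+1,\ldots,2\ell+1]\\
u_s[1,\ldots,\ell]&\subseteq&s[1,\ldots,\ell].
\end{array}
\]
Doing this for both predicates gives $\Delta_1$, which satisfies (i). For $\Delta_2$, also declare the last $\ell+1$ positions of each $u_s$ to be a key, and make it the primary one. Then (ii) holds.

In a database that satisfies either set, $|t_s|\leq|u_s|\leq|s|=|s^\circ|$ and $s^\circ\subseteq t_s$. By finiteness $t_s=s^\circ$, so $\Delta_0$ holds and the rewriting of Lemma~\ref{lem:fo} remains correct.

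Conversely, every database satisfying $\Delta_0$ extends to one satisfying $\Delta_1$ and $\Delta_2$, with the same certain answers. Put $t_s=s^\circ$ and $u_s=\{(\tp k,\tp k,v)\mid(\tp k,v)\in s^\circ\}$. These relations are defined by CQs. Substituting their definitions into a UCQ rewriting for $\Delta_1$ or $\Delta_2$ would give one for $\Delta_0$, contradicting Lemma~\ref{lem:noucq}.
\end{proof}

\section{Future Work}\label{sec:future}

Our results concern the existence of rewritings and give no useful bound on their size. The proof of Theorem~\ref{thm:fk} does not even give an algorithm, because Lemma~\ref{lem:type} chooses a type non-constructively. An effective version would be of interest. We also leave open whether that theorem extends to guarded or sticky TGDs used as integrity constraints, and whether Theorem~\ref{thm:main} extends to rewritings with order or aggregation. Finally, Theorem~\ref{thm:neg} shows that keys and foreign keys can allow an FO rewriting that no UCQ-based algorithm can find. It remains to design procedures that discover such rewritings.

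\end{document}
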